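# Estimating the Density of a Sum of Log-Smooth Vectors: From the Curse of Dimensionality to the Central Limit Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We observe $n$ independent vectors from a density on $\mathbb R^d$ and wish to estimate the density of the normalised sum of $k$ such vectors. Hjort (1999) suggested that this should become easier as $k$ grows, and asked for a precise account of the passage to the central limit theorem. We give minimax $L_1$ bounds jointly in $n$, $k\ge2$ and $d$. They concern densities whose log-Hessian is bounded below, whose second moment matrix is bounded, and whose norm has normal-type tails on the scale $\sqrt d$. If the moments of order below $r$ are known, with $r=1$ meaning that none are, the minimax risk has order
$$\min\{1,\;k(d/k)^{r/2}e^{\Theta(d/k)}/\sqrt{n+d}\}.$$
The constants depend only on $r$ and on the bound defining the class. When the mean is known to be zero and the covariance the identity, a small fixed error requires about $d^2e^{\Theta(d/k)}$ observations for $k\le d$, about $d^3/k$ for $d\le k\le d^2$, and none once $k$ exceeds a large multiple of $d^2$. The constant in the exponent is not identified.

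*Key words:* central limit theorem, convolution powers, curse of dimensionality, minimax risk, moment matching, total variation

## 1. Background, motivation and summary

Let $X_1,\ldots,X_n$ be independent with density $f$ on $\mathbb R^d$, and let $p_k$ be the density of $k^{-1/2}$ times a sum of $k$ independent draws from $f$. Estimating $p_1=f$ is a nonparametric problem, with slow rates and a cost exponential in $d$. At the other end $p_k$ is nearly normal, and two moments describe it. This paper is about what lies between.

The question comes from Hjort (1999). His bandwidth selectors use the fact that the exact risk of a kernel estimator depends only on the density of $X_1-X_2$, which is easier to estimate than $f$ and often closer to normal. In his Section 7.8 he conjectures that $p_2$ can be estimated with squared error of order $1/n$, and that $p_k$ can be estimated better and better as $k$ grows. He asks for a description of this bridge to the central limit theorem.

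For fixed $k$ and $d$, root-$n$ estimation under smoothness conditions is well established; see Frees (1994), Schick and Wefelmeyer (2004, 2007), Giné and Mason (2007) and Chesneau, Comte and Navarro (2013). These results do not follow the risk as $k$ and $d$ grow. At the far end, Zhai (2018) and Eldan, Mikulincer and Zhai (2020) show that for standardised summands of norm $O(\sqrt d)$, the Wasserstein distance to normality is at most $d/\sqrt k$, up to logarithms.

The closest earlier work is by Goldfeld, Greenewald, Niles-Weed and Polyanskiy (2020). They estimate the convolution of an unknown distribution with a known $N(0,\sigma^2I)$. For support of diameter $D$ they bound the expected $\chi^2$ error by $\exp(D^2/\sigma^2)/n$. In our problem the other $k-1$ terms play the part of the normal noise, which suggests a cost of $e^{d/k}$. But that smoother is unknown, is not normal, and is as hard to estimate as the target itself. Overcoming this is the main work in our upper bound.

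Section 2 states the theorem, which covers all $n$, all $k\ge2$ and all $d$ for a class of light-tailed, log-smooth densities. Section 3 gives two inequalities for convolutions. One of them passes from characteristic functions to $L_1$ distance with no dimensional constant. Section 4 constructs the estimators and Section 5 proves the lower bound. Section 6 has some comments, and two auxiliary proofs are in the Appendix.

## 2. The minimax risk

*2.1. The class of densities.* Fix $L>1$. Let $\mathcal F$ consist of the positive densities $f$ on $\mathbb R^d$ for which
$$\log f(x)+\tfrac12L|x|^2\ \text{ is convex},\tag{2.1}$$
$$\mathrm E\,XX^{\mathsf T}\le LI,\qquad \mathrm E\exp\{|X|^2/(4L)\}\le e^d.\tag{2.2}$$
Condition (2.1) is one-sided log-smoothness. It holds if $\nabla^2\log f\ge-LI$, and in particular for every location mixture of normals with covariance $I/L$. The class contains the standard normal density $\phi$, and also densities with any number of modes.

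Write $M_m(f)=\mathrm EX^{\otimes m}$ for the array of moments of order $m$, and $|\cdot|$ for the Euclidean norm of an array. A *moment class of order $r$* is a nonempty set $\mathcal G$ consisting of all $f\in\mathcal F$ with prescribed $M_1,\ldots,M_{r-1}$. For $r=1$ this is $\mathcal F$ itself. The standardised densities, with mean zero and covariance $I$, form a moment class of order 3. Define
$$\mathcal R_r(n,k,d)=\sup_{\mathcal G}\;\inf_{\hat p}\;\sup_{f\in\mathcal G}\mathrm E\|\hat p-p_k\|_1,$$
where $\hat p$ may depend on the $n$ observations and on $\mathcal G$. The $L_1$ distance is invariant under scaling, so estimating $p_k$ is equivalent to estimating the convolution power $f^{*k}$.

*2.2. The main result.* Put
$$\rho=\frac{k\,(d/k)^{r/2}}{\sqrt{n+d}}.$$

**Theorem.** *Fix $L>1$ and an integer $r\ge1$. There are positive constants $c$ and $C$, depending only on $L$ and $r$, such that for all $n\ge0$, $k\ge2$ and $d\ge1$,*
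$$c\min\{1,\rho\,e^{cd/k}\}\;\le\;\mathcal R_r(n,k,d)\;\le\;C\min\{1,\rho\,e^{Cd/k}\}.\tag{2.3}$$
*For $r\le4$ the lower bound holds already for the moment class containing $\phi$.*

Below, $c$ and $C$ denote constants of this kind, and may change from line to line.

*2.3. Reading the theorem.* For every $k\ge2$ and every $d$ the rate in $n$ is exactly $n^{-1/2}$, although the smoothness assumed does not increase with $d$. For $k\ge d$ the two sides of (2.3) agree up to a constant. The risk, truncated at one, then has the following order.

| Known moments | Risk for $k\ge d$ |
|---|---|
| none | $\{kd/(n+d)\}^{1/2}$ |
| mean | $d/(n+d)^{1/2}$ |
| mean and covariance | $[d^3/\{k(n+d)\}]^{1/2}$ |
| first three | $d^2/\{k(n+d)^{1/2}\}$ |

Thus Hjort's expectation of continuing improvement is correct once mean and covariance are known. When they are not, improvement stops at $k$ of order $d$.

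For the standardised class, let $n_\varepsilon$ be the smallest sample size giving risk at most a sufficiently small fixed $\varepsilon$. Solving (2.3) with $r=3$, and letting constants depend on $\varepsilon$ too, gives three regimes:
$$\begin{aligned}
&c\,d^2e^{cd/k}\le n_\varepsilon\le C\,d^2e^{Cd/k}&&\text{for }2\le k\le d,\\
&c\,d^3/k\le n_\varepsilon\le C\,d^3/k&&\text{for }d\le k\le d^2,\\
&n_\varepsilon=0&&\text{for }k\ge Cd^2.
\end{aligned}$$
Adding $k$ terms divides the exponent in the curse of dimensionality by $k$. Polynomially many observations suffice exactly when $k$ is at least of order $d/\log d$.

This is well before the normal approximation applies. The case $n=0$, with $\tilde f=\phi$ in Section 4.1, shows that over the standardised class
$$c\min(1,d/\sqrt k)\le\sup_f\|p_k-\phi\|_1\le C\min(1,d/\sqrt k).$$
More generally, fix $m\ge2$. The first $m$ moments determine $p_k$ with vanishing error, uniformly over $\mathcal F$, if and only if $k/d^{m/(m-1)}\to\infty$. This says how many moments a Hermite-type correction of the normal must use.

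## 3. Smoothing by the other terms

*3.1. Basic properties.* Write $\phi_s$ for the $N(0,sI)$ density and $b_m=\{8L(d+m)\}^{m/2}$. The following is proved in the Appendix.

**Class Lemma.** *Each $f\in\mathcal F$ is locally Lipschitz, and has these properties.*

(a) *The score $u=\nabla\log f$ satisfies $\mathrm Eu(X)=0$ and $\mathrm Eu(X)u(X)^{\mathsf T}\le LI$. Also $\int f(y-x)^2/f(y)\,\mathrm dy\le e^{L|x|^2}$ for all $x$.*

(b) *$f\le e^{Cd}\phi_{4L}$.*

(c) *$\mathrm Ee^{\lambda|X|^2}\le e^{4L\lambda d}$ for $0\le\lambda\le1/(4L)$, and $\mathrm E|X|^{2m}\le b_m^2$ for $m\ge1$. For $m\ge2$, $|M_m(f)|\le2b_m/\sqrt d$.*

For a positive density $q$ put $\|w\|_q^2=\int w^2/q$, so that $\|w\|_1\le\|w\|_q$. Let $\partial_x$ denote differentiation in the direction $x$.

**Smoothing Lemma.** *Let $q$ be a convolution of $j$ members of $\mathcal F$.*

(i) *$\|q(\cdot-x)\|_q^2\le e^{L|x|^2/j}$.*

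(ii) *For $1\le m\le j$ and any array $T$ of order $m$, $\|\langle T,\nabla^mq\rangle\|_q\le|T|(2Lm/j)^{m/2}$.*

(iii) *For $m<j$, $0\le s\le1$ and $\ell\ge2(m+1)L/j$, $\|(\partial_x^mq)(\cdot-sx)\|_q^2\le(\ell|x|^2)^me^{\ell|x|^2}$.*

*Proof.* We use the conditioning argument of Blachman (1965). Let $Y_1,Y_2,\ldots$ be independent with sum $Y\sim q$, and let $h$ be a square integrable function of them. The signed measure $\mathrm E(h;\,Y\in\mathrm dy)$ has a density $w$ with $w/q=\mathrm E(h\mid Y)$. Hence $\|w\|_q^2\le\mathrm Eh^2$.

The choice $h=\prod_if_i(Y_i-x/j)/f_i(Y_i)$ gives (i). The choice $h=j^{-1}\sum_i\langle x,u_i(Y_i)\rangle$ shows that $q$ has Fisher information matrix at most $(L/j)I$.

For (ii), divide the factors into $m$ groups, each of size at least $j/(2m)$. The scores $U_1,\ldots,U_m$ of the group sums are independent, with second moment matrices at most $(2Lm/j)I$. Take $h=\langle T,U_1\otimes\cdots\otimes U_m\rangle$.

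For (iii), use $m+1$ groups. Shift the first by $sx$, apply (i) to it, and differentiate each of the others once. ∎

*3.2. Closeness of moments.* Put $\gamma_m=(4Lm/k)^{m/2}/m!$.

**Moment Proposition.** *There is a constant $K\ge2$ such that for $k\ge K\sqrt d$ and $f,\tilde f\in\mathcal F$,*
$$\|f^{*k}-\tilde f^{*k}\|_1\le k\sum_{m=1}^{k-2}\gamma_m|M_m(f)-M_m(\tilde f)|+2ke^{1-k},\tag{3.1}$$
$$\sum_{m\ge r}\gamma_mb_m\le C(d/k)^{r/2}e^{Cd/k}.\tag{3.2}$$

*Proof.* As in Lindeberg's method, $f^{*k}-\tilde f^{*k}$ is a sum of $k$ terms $(f-\tilde f)*q$, where each $q$ is a convolution of $k-1\ge k/2$ members of $\mathcal F$. Expand $q(\cdot-x)$ in $L_1$ by Taylor's formula, with remainder of order $k-1$, and integrate against $f-\tilde f$. By (ii),
$$\|(f-\tilde f)*q\|_1\le\sum_{m=1}^{k-2}\gamma_m|M_m(f)-M_m(\tilde f)|+2\gamma_{k-1}b_{k-1}.$$
With $\beta=32e^2L^2$, the bound $m!\ge(m/e)^m$ gives
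$$\gamma_mb_m\le\Bigl(\frac{\beta d}{km}+\frac\beta k\Bigr)^{m/2}.$$
For $m=k-1$ and large $K$ the bracket is at most $e^{-2}$. This proves (3.1).

Next let $t=2\beta d/k$. Then $\gamma_mb_m\le(t/m)^{m/2}+(2\beta/k)^{m/2}$. For large $K$ the second terms sum over $m\ge r$ to at most $Ck^{-r/2}$. By Cauchy–Schwarz the first sum to at most
$$t^{r/2}\sum_{i\ge0}(t^i/i!)^{1/2}\le\sqrt2\,t^{r/2}e^t.\qquad∎$$

*3.3. Closeness of characteristic functions.* The Taylor remainder above is useless for small $k$, and it does not decrease with $n$. The next inequality deals with both difficulties. Write $\Phi_w(t)=\int e^{\mathrm i\langle t,x\rangle}w(x)\,\mathrm dx$.

**Fourier Proposition.** *Let $q$ be a positive density with $\|q(\cdot-x)\|_q^2\le e^{\ell|x|^2}$ for all $x$. For every integrable $w$,*
$$\|w*q\|_1\le3\,\Bigl(\sup_t|\Phi_w(t)|\Bigr)^{2/3}\Bigl(\int e^{\ell|x|^2}|w(x)|\,\mathrm dx\Bigr)^{1/3}.\tag{3.3}$$

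*Proof.* Denote the two bracketed quantities by $\eta$ and $V$. We may assume that both are positive and finite. For $\lambda>0$ and integers $j$, put
$$q_j=q\,1\{2^j\le q<2^{j+1}\},\qquad G_j=\{q\ge2^j/\lambda\}.$$
By Cauchy–Schwarz and Plancherel's identity,
$$\int_{G_j}|w*q_j|\le\mathrm{vol}(G_j)^{1/2}\,\eta\,\|q_j\|_2\le\eta\,\{2^{j+1}\mathrm{vol}(G_j)\}^{1/2}\|q_j\|_1^{1/2}.$$
Now $\sum_j\|q_j\|_1=1$, and $\sum_j2^{j+1}1_{G_j}\le4\lambda q$ pointwise. These terms therefore sum to at most $2\eta\sqrt\lambda$.

If $q_j(y)>0$ and $y+x\notin G_j$, then $q(y)>\lambda q(y+x)$. Hence
$$\sum_j\int_{G_j^c}|w*q_j|\le\int|w(x)|\int\frac{q(y)^2}{\lambda\,q(y+x)}\,\mathrm dy\,\mathrm dx\le\frac V\lambda.$$
Take $\lambda=(V/\eta)^{2/3}$. ∎

The use of Plancherel's identity between two sets is that of the expander mixing lemma (Alon and Chung, 1988). The truncation of a likelihood ratio is familiar from soft covering (Wyner, 1975). What matters here is that the right side of (3.3) does not involve $q$, so that one estimate of $\Phi_f$ serves for all possible smoothers.

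## 4. Estimators that attain the bound

Fix a moment class $\mathcal G$. The estimator zero has risk one, so it suffices to prove the bound $C\rho e^{Cd/k}$. Minimisers below are taken from a countable set that is dense for the finite-dimensional criterion in question. This ensures measurability, and the resulting arbitrarily small tolerances are suppressed.

*4.1. Very few observations.* Let $n\le2d$. If $r=1$, or if $k<K\sqrt d$, then $\rho\ge c\sqrt k$ and there is nothing to prove. Otherwise use $\tilde f^{*k}$ for any fixed $\tilde f\in\mathcal G$. By (3.1), (3.2) and part (c) of the Class Lemma, its error is at most
$$Ck(d/k)^{r/2}e^{Cd/k}/\sqrt d+2ke^{1-k}\le C\rho e^{Cd/k}.$$

*4.2. Matching moments.* Let $k\ge K\sqrt d$ and $2d<n\le e^k$. The sample moment arrays $\bar M_m$ satisfy $\mathrm E|\bar M_m-M_m(f)|\le b_m/\sqrt n$. Choose $\tilde f\in\mathcal G$ to minimise
$$\sum_{m=r}^{k-2}\gamma_m|M_m(\tilde f)-\bar M_m|.$$
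The triangle inequality and the Moment Proposition give
$$\mathrm E\|\tilde f^{*k}-f^{*k}\|_1\le Ck(d/k)^{r/2}e^{Cd/k}/\sqrt n+2ke^{1-k}.$$
Since $e^{-k}\le e^{-k/2}/\sqrt n\le Ck^{-r/2}/\sqrt n$, this is at most $C\rho e^{Cd/k}$.

*4.3. A corrected pilot estimator.* In the remaining cases $n>2d$, and
$$\text{either}\quad k<K\sqrt d,\qquad\text{or}\quad k\ge K\sqrt d\ \text{ and }\ n>e^k.\tag{4.1}$$
We split the sample into two parts, each of size at least $n/3$. The first gives a pilot estimate, and the second corrects it to first order, in the manner of Bickel and Ritov (1988).

Write $w_s(x)=e^{\langle s,x\rangle}w(x)$. The following is proved in the Appendix.

**Pilot Lemma.** *Let $n>2d$. Let either $S=\{0\}$ and $B=1$, or $S=\{-1,1\}^d$ and $B^2=e^{(4L+1)d}$. From the first part of the sample one can choose $\tilde f\in\mathcal G$ such that, with $\Delta=f-\tilde f$, the quantity $\eta=\max_{s\in S}\sup_t|\Phi_{\Delta_s}(t)|$ satisfies*
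$$\eta\le2B,\qquad \mathrm E\eta^2\le CB^2d\,(\log n)/n.$$

Put $k_0=32(r+1)L^2$. We use $S=\{0\}$ for $k\ge k_0$, and the other choice for $k<k_0$. With $q=\tilde f^{*(k-1)}$ there is the algebraic identity
$$f^{*k}=\tilde f^{*k}+k\,\Delta*q+\Gamma,\qquad\Gamma=\sum_{j=0}^{k-2}(k-1-j)\,\Delta*\Delta*f^{*j}*\tilde f^{*(k-2-j)}.\tag{4.2}$$
For $k<k_0$ put $R(x,y)=q(y-x)$. For $k\ge k_0$ put
$$R(x,y)=q(y-x)-\sum_{m=0}^{r-1}\frac{(-1)^m}{m!}\partial_x^mq(y).$$
The moments of $\Delta$ of order below $r$ vanish, so in both cases $\Delta*q(y)=\int R(x,y)\Delta(x)\,\mathrm dx$. Our estimator of $f^{*k}(y)$ is
$$\tilde f^{*k}(y)+k\Bigl\{\operatorname{ave}_iR(X_i,y)-\int R(x,y)\tilde f(x)\,\mathrm dx\Bigr\},$$
where the average is over the second part of the sample. Given the first part, its risk is at most
$$\|\Gamma\|_1+k\sqrt{3/n}\int\{\mathrm ER(X,y)^2\}^{1/2}\,\mathrm dy.\tag{4.3}$$

*4.4. The risk for $k\ge k_0$.* Put $\ell=4(r+1)L/k$, so that $2\ell\le1/(4L)$. Taylor's formula and (iii) give $\|R(x,\cdot)\|_q^2\le(\ell|x|^2)^re^{\ell|x|^2}$. By Cauchy–Schwarz and part (c) of the Class Lemma, the integral in (4.3) is at most
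$$\{\mathrm E\|R(X,\cdot)\|_q^2\}^{1/2}\le\{\ell^rb_{2r}\,e^{4L\ell d}\}^{1/2}\le C(d/k)^{r/2}e^{Cd/k}.$$
The second term of (4.3) is therefore of the required size.

For $\Gamma$, apply the Fourier Proposition with $w=\Delta*\Delta$. Each smoother $f^{*j}*\tilde f^{*(k-2-j)}$ satisfies its condition, by (i). We have $|\Phi_w|\le\eta^2$ and
$$\int e^{\ell|x|^2}|w|\,\mathrm dx\le\Bigl\{\int e^{2\ell|x|^2}(f+\tilde f)\,\mathrm dx\Bigr\}^2\le4e^{Cd/k}.$$
Hence
$$\mathrm E\|\Gamma\|_1\le Ck^2e^{Cd/k}\,\mathrm E\eta^{4/3}\le Ck^2d\,n^{-3/5}e^{Cd/k}.$$
This is at most $C\rho e^{Cd/k}$, with a larger $C$, provided
$$d\,k^{1+r/2}\le Cn^{1/10}e^{d/k}.$$
In the first case of (4.1) the left side is bounded by a polynomial in $d$, while $d/k>\sqrt d/K$. In the second it is bounded by a polynomial in $k$, while $n^{1/10}>e^{k/10}$. So the inequality holds in both cases.

*4.5. The risk for $2\le k<k_0$.* Here it suffices to prove the bound $e^{Cd}/\sqrt n$. By part (b) of the Class Lemma,
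$$\mathrm ER(X,y)^2\le(\sup q)\,f*q(y)\le e^{Cd}\phi_{4Lk}(y).$$
The integral in (4.3) is therefore at most $e^{Cd}$.

Next, $\|\Gamma\|_1\le k^2\|\Delta*\Delta\|_1$. Exponential tilting commutes with convolution, and $\langle s,x\rangle=\sum_i|x_i|$ on the orthant with signs $s$. Cauchy–Schwarz on each orthant gives
$$\|\Delta*\Delta\|_1\le2^{-d/2}\sum_{s\in S}\|\Delta_s*\Delta_s\|_2.$$
Splitting Plancherel's integral at $|t|=T$ gives
$$\|\Delta_s*\Delta_s\|_2^2\le\eta^4T^d+\eta^2T^{-2}\|\nabla\Delta_s\|_2^2.$$
By parts (a) and (b) of the Class Lemma,
$$\|\nabla f_s\|_2^2\le\sup_x\{e^{2\langle s,x\rangle}f(x)\}\;\mathrm E|s+u(X)|^2\le e^{Cd},$$
and the same holds for $\tilde f$. Take $T=\eta^{-1/d}$, the case $\eta=0$ being trivial. Since $\eta\le e^{Cd}$,
$$\|\Delta*\Delta\|_1\le e^{Cd}(\eta^{3/2}+\eta^{1+1/d})\le e^{Cd}\eta^{1+1/(2d)}.$$
By the Pilot Lemma the expectation is at most $e^{Cd}n^{-1/2}(\log n)\,n^{-1/(4d)}$. Finally $\log n\le4d\,n^{1/(4d)}$. This completes the proof of the upper bound. ∎

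## 5. No estimator does better

*5.1. Mixtures with hidden signs.* We put a prior on a hypercube of densities, as in Assouad's method. Choose $a_0>0$ with
$$ra_0\le\tfrac12,\qquad1-ra_0^2\ge1/L,\qquad1+r^2a_0^2\le L.$$
Let $0<a\le a_0$ and $\sigma^2=1-ra^2$. Let $N\ge2n$ be a positive multiple of $d$, and let $v_1,\ldots,v_N$ be the columns of $N/d$ orthogonal matrices. For $\theta\in\{-1,1\}^N$, let $f_\theta$ be the density of
$$X=a\sqrt d\,Wv_J+\sigma Z.$$
Here the label $J$ is uniform on $\{1,\ldots,N\}$, and $Z$ is an independent standard normal vector. Given $J=l$, we take $W=\xi_1+\cdots+\xi_r$, where the signs $\xi_i$ are uniformly distributed subject to $\xi_1\cdots\xi_r=\theta_l$.

Each $f_\theta$ belongs to $\mathcal F$. Indeed $f_\theta(x)\exp\{|x|^2/(2\sigma^2)\}$ is a positive combination of exponentials of linear functions, hence log-convex, which gives (2.1). Since $(d/N)\sum_lv_lv_l^{\mathsf T}=I$, the second moment matrix is at most $(1+r^2a^2)I$. Also $|X|^2\le\frac34d+\frac32|Z|^2$, whence $\mathrm Ee^{|X|^2/4}\le e^{3d/16}2^d\le e^d$.

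Any $r-1$ of the $\xi_i$ are independent and symmetric. For fixed directions $v_l$, all the $f_\theta$ therefore lie in one moment class of order $r$. For $r\le4$ it is the class containing $\phi$.

Give $\theta$ the uniform prior. Let $H$ be the set of labels that do not occur among the $n$ observations, so that $|H|\ge N/2$. Given the observations, their labels and the signs outside $H$, the estimator $\hat p$ is fixed, while the signs in $H$ are independent and symmetric.

Put $\mu=a\sqrt{d/k}$. The target $p_\theta$ is the density of
$$Y=\mu\sum_{j=1}^kW_jv_{J_j}+\sigma Z,\tag{5.1}$$
where, given $\theta$, the pairs $(J_j,W_j)$ are fresh independent copies of $(J,W)$.

*5.2. Few terms.* We first treat $d/k\ge K_1$, for a large constant $K_1$. We may assume $r\ge2$, since in this range the bound for $r=2$ implies that for $r=1$. Take $a=a_0$, and draw the orthogonal matrices independently from Haar measure. Then (5.1) is a noisy superposition of random codewords, as in Joseph and Barron (2012).

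Put $\alpha=2^{-r-2}$ and $\epsilon=e^{-\mu^2/4}$, and choose $K_1$ so that $\epsilon\le\alpha$. Let $N$ be the smallest multiple of $d$ with $N\ge\max(2n,2k^2/\alpha)$. Define
$$\Lambda(y)=\{l\in H:\langle v_l,y\rangle>(r-1)\mu\},\qquad T(y)=\sum_{l\in\Lambda(y)}\theta_l.$$
For any $\omega$ we have $\|\hat p-p_\theta\|_1\ge\int(p_\theta-\hat p)\sin(\omega T)$. The term involving $\hat p$ has expectation zero, by symmetry of the signs in $H$. This holds for every choice of directions, so averaging over them gives
$$\mathcal R_r\ge\mathrm E\sin\{\omega T(Y)\}.\tag{5.2}$$

Let $D$ be the part of $T(Y)$ that comes from labels among $J_1,\ldots,J_k$, so that $|D|\le k$. Let $m$ be the number of other members of $\Lambda(Y)$. Their signs are independent of everything that determines $Y$, $D$ and $m$. Averaging over them turns $\sin\{\omega T(Y)\}$ into $\sin(\omega D)\cos^m\omega$. For $0<\omega\le1/k$ this quantity is at least $-\omega k$, and also at least
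$$\omega D-(\omega k)^3/6-\omega^3km/2.\tag{5.3}$$

Let $\mathcal E$ be the event that $J_1,\ldots,J_k$ are distinct. Then $\mathrm P(\mathcal E^c)\le k^2/(2N)\le\alpha/4$. On $\mathcal E$, after averaging over $\theta$, the $W_j$ are unconstrained sums of $r$ independent signs.

Condition on $H$, on distinct $J_j$, on the $W_j$ and on a direction $v_l$. The projection $\langle v_l,Y\rangle$ is a signal plus noise, where the signal is $\mu W_j$ if $l=J_j$ and zero if there is no such $j$. Other columns of the matrix containing $v_l$ contribute nothing to the noise. The remaining matrices contribute projections of independent, uniformly directed vectors, whose squared lengths sum to at most $\mu^2r^2k$.

A coordinate of a uniform unit vector has moment generating function at most $e^{t^2/(2d)}$. The noise therefore has moment generating function at most $\exp\{\frac12(1+r^2a^2)t^2\}\le e^{t^2}$. Each of its two tails beyond $\pm\mu$ has probability at most $\epsilon$. In particular $\mathrm E(m\mid\mathcal E)\le N\epsilon$.

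Now consider a label $J_j\in H$. With probability $2^{-r}$ we have $W_j=r$. Its sign is then $+1$, and it belongs to $\Lambda(Y)$ with probability at least $1-\epsilon$. Otherwise $W_j\le r-2$, and it belongs to $\Lambda(Y)$ with probability at most $\epsilon$. Its expected contribution to $D$ is thus at least $2^{-r}-2\epsilon\ge2\alpha$. Since $\mathrm P(J_j\in H\mid\mathcal E)\ge\frac12$, we obtain $\mathrm E(D\mid\mathcal E)\ge\alpha k$.

Use (5.3) on $\mathcal E$ and the bound $-\omega k$ on its complement. Then (5.2) gives
$$\mathcal R_r\ge\tfrac12\omega k\,\{\alpha-\omega^2(k^2+N\epsilon)\}.$$
Choose $\omega^2=\alpha/\{2(k^2+N\epsilon)\}$. Since $N\le C(n+d+k^2)$,
$$\mathcal R_r\ge c\min\{1,\;k\,e^{\mu^2/8}/\sqrt{n+d}\}.$$
Finally $e^{\mu^2/8}\ge c(d/k)^{r/2}e^{a^2d/(16k)}$. This is the required bound.

*5.3. Many terms.* Now let $d/k<K_1$ and $r\ge1$. Take $a=\min(a_0,K_1^{-1/2})$, so that $\mu\le1$, and let every orthogonal matrix be the identity. The law of $\mu Wv_J$ is
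$$\nu_\theta=\nu_0+\delta,\qquad\delta=N^{-1}\sum_l\theta_l\delta_l.$$
Here $\nu_0$ is the probability measure with Fourier transform $N^{-1}\sum_l\cos^r(\mu\langle t,v_l\rangle)$. The signed measure $\delta_l$ has transform $\{\mathrm i\sin(\mu\langle t,v_l\rangle)\}^r$. It has total variation norm at most one, is supported in $|x|\le r\mu$, and annihilates polynomials of degree below $r$.

Apply the identity (4.2) to $\nu_\theta$ and $\nu_0$, and convolve with $\phi_{\sigma^2}$. This gives
$$p_\theta=\nu_0^{*k}*\phi_{\sigma^2}+\sum_l\theta_l\psi_l+\Gamma_\theta,\qquad\psi_l=\frac kN\,\delta_l*\nu_0^{*(k-1)}*\phi_{\sigma^2}.$$
With $s=\sigma^2/2$ we have $\|\Gamma_\theta\|_1\le k^2\|\delta*\phi_s\|_1^2$. The properties of $\delta_l$ give
$$\|\delta_l*\phi_s\|_{\phi_s}^2=\iint e^{\langle x,x'\rangle/s}\,\delta_l(\mathrm dx)\,\delta_l(\mathrm dx')\le C\mu^{2r}.$$
By independence of the signs,
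$$\mathrm E\|\Gamma_\theta\|_1\le C_1\tau^2,\qquad\text{where }\tau=k\mu^r/\sqrt N.$$

For the linear term, evaluate the Fourier transform of $\psi_l$ at $v_l$:
$$\|\psi_l\|_1\ge\frac kN(\sin\mu)^r\Bigl(1-\frac{1-\cos^r\mu}{d}\Bigr)^{k-1}e^{-\sigma^2/2}\ge c\,\frac{k\mu^r}{N}.$$
The last step uses $k(1-\cos^r\mu)/d\le ra^2/2\le\frac12$. For any fixed integrable function $g$, symmetry and the inequalities of Khintchine and Minkowski give
$$\mathrm E\Bigl\|\sum_{l\in H}\theta_l\psi_l-g\Bigr\|_1\ge\mathrm E\Bigl\|\sum_{l\in H}\theta_l\psi_l\Bigr\|_1\ge c\int\Bigl(\sum_{l\in H}\psi_l^2\Bigr)^{1/2}\ge c\Bigl(\sum_{l\in H}\|\psi_l\|_1^2\Bigr)^{1/2}\ge c_1\tau.$$

The Bayes risk is therefore at least $c_1\tau-C_1\tau^2$. Let $N$ be the smallest positive multiple of $d$ with $N\ge2n$ and $\tau\le c_1/(2C_1)$. Then $N\le C(n+d+k^2\mu^{2r})$, so the risk is at least $c\min(1,\rho)$. Since $d/k$ is bounded, this completes the proof of the theorem. ∎

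## 6. Concluding comments

*6.1. Weaker smoothness.* For $k\ge K\sqrt d$ and $n\le e^k$, the upper bound uses (2.1) only through the bound $LI$ on the Fisher information matrix. In that range the theorem therefore holds for the larger class of positive, weakly differentiable densities satisfying this bound and (2.2). For $k\ge k_0$ and any $n$, only part (a) of the Class Lemma is needed in place of (2.1). The lower bound holds already for finite normal mixtures.

*6.2. The exponent.* The constants multiplying $d/k$ on the two sides of (2.3) differ. We have not shown that $(k/d)\log n_\varepsilon$ has a limit when $k\to\infty$ and $d/(k\log d)\to\infty$.

*6.3. Practical rules.* Our estimators minimise over a nonparametric class, and we make no claim about their computational cost. They are not the kernel estimators based on observed sums that Hjort had in mind. The theorem provides a benchmark for such estimators and for short Hermite expansions.

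## Appendix: Proofs of the two lemmas

*A.1. The Class Lemma.* Convexity in (2.1) makes $f$ locally Lipschitz. For almost every $y$ and all $x$ it gives
$$f(y+x)\ge f(y)\exp\{\langle u(y),x\rangle-\tfrac12L|x|^2\}.\tag{A.1}$$
Integration over $y$ yields $\mathrm Ee^{\langle u(X),x\rangle}\le e^{L|x|^2/2}$. Expanding at $x=0$ gives the first two claims of (a). For the third, (A.1) gives
$$\int\frac{f(y)^2}{f(y+x)}\,\mathrm dy\le e^{L|x|^2/2}\,\mathrm Ee^{-\langle u(X),x\rangle}\le e^{L|x|^2}.$$

For (b), multiply (A.1) by $e^{-L|x|^2/2}$ and integrate over $x$. This gives
$$f(y)\le(L/\pi)^{d/2}\,\mathrm Ee^{-L|X-y|^2/2}.$$
Now use $|y|^2/(8L)\le|X|^2/(4L)+L|X-y|^2/2$ and (2.2).

The first claim of (c) is Jensen's inequality. For the second, put $V=|X|^2/(4L)$ and $\lambda=m/(d+m)$. From $V^m\le\{m/(e\lambda)\}^me^{\lambda V}$ we get $\mathrm EV^m\le(d+m)^m$.

For the third, let $X'$ be an independent copy of $X$ and put $Q=\mathrm E|X|^{m-2}XX^{\mathsf T}$. Then
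$$|M_m(f)|^2=\mathrm E\langle X,X'\rangle^m\le\mathrm E\langle X,X'\rangle^2|X|^{m-2}|X'|^{m-2}=|Q|^2.$$
The part of $Q$ from $|X|^2\le8Ld$ has norm at most $(8Ld)^{m/2-1}L\sqrt d\le b_m/\sqrt d$. The rest has norm at most
$$b_m\,\mathrm P(V>2d)^{1/2}\le b_me^{-d/2}\le b_m/\sqrt d.\qquad∎$$

*A.2. The Pilot Lemma.* Since $2\sqrt d\,|X|\le4Ld+|X|^2/(4L)$, both choices of $S$ satisfy $\mathrm E\max_{s\in S}e^{2\langle s,X\rangle}\le B^2$ for all $f\in\mathcal F$. By Cauchy–Schwarz, $\Phi_{f_s}$ is bounded by $B$ and has Lipschitz constant at most $B\sqrt{Ld}$. In particular $\eta\le2B$.

Integration by parts gives
$$(s+\mathrm it)\,\Phi_{f_s}(t)=-\mathrm E\,u(X)e^{\langle s+\mathrm it,X\rangle}.$$
Taking the component along $t$ shows that $|\Phi_{f_s}(t)|\le B\sqrt L/|t|$.

Let $\mathcal T=n^{-1}\mathbb Z^d\cap[-n,n]^d$. Let $\bar\Phi(s,t)$ be the average of $e^{\langle s+\mathrm it,X_i\rangle}$ over the first part of the sample. Choose $\tilde f\in\mathcal G$ to minimise the maximum of $|\Phi_{\tilde f_s}(t)-\bar\Phi(s,t)|$ over $S\times\mathcal T$. The Lipschitz bound for $|t|\le n$ and the decay bound for $|t|>n$ give
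$$\eta\le2\max_{S\times\mathcal T}|\bar\Phi(s,t)-\Phi_{f_s}(t)|+CBd/n.$$
Symmetrise, and apply Hoeffding's inequality conditionally on the sample. The expected square of the maximum is then at most
$$CB^2\log(2|S||\mathcal T|)/n\le CB^2d\,(\log n)/n.$$
Since $d<n$, the term $CBd/n$ is absorbed. ∎
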